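\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}

\title{Worst and Best Penalty Rules for the\\ Linearized Alternating Direction Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The linearized alternating direction method with adaptive penalty (LADMAP) of Lin, Liu and Su is a standard solver for sparse and low-rank models. It stops when its primal and dual residuals fall below two tolerances $\eps_1$ and $\eps_2$, and it raises the penalty whenever the dual test is passed. In this paper, we ask how many iterations this rule needs, and how many the best rule would need. We show that, for Lipschitz objectives, LADMAP raises the penalty $\Theta(1/\eps_1)$ times in the worst case. Without a cap on the penalty it then needs $\exp(\Theta(1/\eps_1))$ iterations, even on a $2\times2$ diagonal linear system. With a cap it can be as slow as the worst case of running at the cap throughout. We further prove that the optimal complexity over all penalty rules, adaptive or not, is $\Theta(1/(\eps_1\eps_2))$ on general convex programs. It is attained by an explicit schedule, whereas the best fixed penalty needs $\Theta(\eps_1^{-2}+\eps_2^{-2})$ iterations. Finally, we show that on low-rank representation LADMAP has polynomial complexity and needs no cap.
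\end{abstract}

\section{Introduction}
Over the past fifteen years, splitting methods have become the usual tools for sparse and low-rank recovery. They address convex programs of the form
\begin{equation}\label{eq:P}
\min_{x,y}\ f(x)+g(y),\quad s.t.\quad Ax+By=c,
\end{equation}
where $f$ and $g$ are closed proper convex functions on Euclidean spaces and $A$ and $B$ are linear. A well known instance is low-rank representation (LRR)~\cite{LRR}.

The alternating direction method (ADM) and its linearized version (LADM) depend on a penalty $\beta$. They are terminated by testing a primal and a dual residual against separate tolerances $\eps_1$ and $\eps_2$~\cite{Boyd}. For fixed $\beta$ both residuals are $O(k^{-1/2})$ after $k$ iterations~\cite{HY}, and this order is sharp~\cite{DY,Chen}. The same upper bound holds when the penalty varies in a controlled way~\cite{GMA}. Such results show that varying the penalty is permissible, but not what is gained or lost by it.

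In 2011, Lin, Liu and Su~\cite{LLS} introduced LADM with adaptive penalty (LADMAP). Unlike residual balancing~\cite{HYW}, their rule is driven by the stopping test itself: each time the dual residual is below $\eps_2$, the penalty is multiplied by a constant, up to a cap $\beta_{\max}$. They proved convergence and observed small iteration numbers on LRR with $\beta_{\max}=10^{10}$. For a parallel variant, Lin, Liu and Li~\cite{LLL} later proposed dropping the cap when the objectives have bounded subgradients.

To our knowledge, nobody has asked how long this rule takes to pass the test from which it was derived. In this paper, we answer that question and compare the rule with the best possible one. The dual residual is small near a solution, but it is also small at every turning point of an oscillation. We show that the rule can be misled in this way about $1/\eps_1$ times, and essentially no more often, which makes its complexity exponential. On the other hand, a suitable variation of the penalty does beat every fixed penalty. It exchanges one residual for the other while keeping their product of order $1/k$, and no rule can improve that product.

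The closest earlier results are those of \cite{HY,DY,Chen,LLL}, and ours differ from them in three respects. First, the rate in \cite{LLL} concerns an averaged iterate and is expressed through the penalties that happen to be generated, while we determine how large these penalties become. Second, the lower bounds in \cite{DY,Chen} are for a fixed penalty. We borrow their damped rotations, but our bounds cover the feedback rule of LADMAP and arbitrary penalty sequences. Third, our schedule improves the fixed-penalty complexity that follows from \cite{HY} by a factor of order $\max(\eps_1/\eps_2,\eps_2/\eps_1)$, without strong convexity, smoothness, extrapolation or averaging.

\section{Iteration Complexity of LADMAP}
\subsection{The Method and Its Stopping Criteria}
We assume that (\ref{eq:P}) has a Karush-Kuhn-Tucker (KKT) point $(z^*,\lambda^*)$, and write
\[
z=(x,y),\quad F(z)=f(x)+g(y),\quad Kz=Ax+By,\quad r_k=Kz_k-c,\quad \Delta z_k=z_k-z_{k-1}.
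\]
By rescaling $x$ and $y$, we take the linearization parameters $\eta_A,\eta_B$ of \cite{LLS} to be $1$. The conditions imposed there become $\|A\|^2,\|B\|^2\le1-\kappa$ for some $\kappa\in(0,1/2]$, and LADM reads
\begin{equation}\label{eq:LADM}
\begin{aligned}
x_{k+1}&=\prox_{f/\beta_k}\big(x_k-A^*(\lambda_k/\beta_k+Ax_k+By_k-c)\big),\\
y_{k+1}&=\prox_{g/\beta_k}\big(y_k-B^*(\lambda_k/\beta_k+Ax_{k+1}+By_k-c)\big),\\
\lambda_{k+1}&=\lambda_k+\beta_kr_{k+1}.
\end{aligned}
\end{equation}
Let $N$ be the first $k\ge1$ that satisfies the stopping criteria of \cite[Algorithm 1]{LLS}:\footnote{We absorb the factor $\|c\|$ of \cite{LLS} into the tolerances. The experiments in \cite{LLS} use a second criterion without the factor $\beta_{k-1}$. We study (\ref{eq:stop}), which is the one that certifies the KKT conditions.}
\begin{equation}\label{eq:stop}
\|r_k\|<\eps_1,\qquad d_k:=\beta_{k-1}\max(\|\Delta x_k\|,\|\Delta y_k\|)\le\eps_2.
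\end{equation}
When convenient, we let the iteration continue beyond $N$. Given $\rho>1$ and $0<\beta_0\le\beta_{\max}\le\infty$, LADMAP sets
\begin{equation}\label{eq:rule}
\beta_k=\begin{cases}\min(\beta_{\max},\rho\beta_{k-1}),&\text{if }d_k<\eps_2,\\ \beta_{k-1},&\text{otherwise.}\end{cases}
\end{equation}
In the first case we say that the rule \emph{fires} at $k$. Throughout, $C$ denotes positive constants that depend only on $\kappa$ and, when (\ref{eq:rule}) is used, on $\rho$.

\subsection{Basic Inequalities}
Let $v^y$ be the $y$-block of a vector $v$, and define
\[
H=\mathrm{diag}(I-A^*A,\,I),\qquad Mv=Hv-K^*Bv^y,\qquad Q(\xi,\omega)=\ip{H\xi}{\xi}+\|\omega\|^2.
\]
Then $\kappa I\preceq H\preceq I$, and the optimality conditions of the two proximal steps say that
\begin{equation}\label{eq:sub}
\zeta_k:=-K^*\lambda_k-\beta_{k-1}M\Delta z_k\in\partial F(z_k),\qquad k\ge1.
\end{equation}
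We begin with two propositions. They restate the Fej\'er inequality of \cite{LLS} and extend the monotonicity argument of \cite{HY} to non-decreasing penalties.

\begin{prop}\label{p:step}
If $\sigma=-K^*\omega'-M(\xi'-\xi)$ and $\omega'-\omega=K\xi'-b$, then
\[
Q(\xi',\omega')+\tfrac\kappa2Q(\xi'-\xi,\omega'-\omega)\le Q(\xi,\omega)-2\ip{\sigma}{\xi'}-2\ip{\omega'-B(\xi'-\xi)^y}{b}.
\]
\end{prop}
\begin{proof}
With $v=\xi'-\xi$ and $e=\omega'-\omega$, we have $\ip\sigma{\xi'}=-\ip{\omega'-Bv^y}{e+b}-\ip{Hv}{\xi'}$. Now use $2\ip{\omega'}e+2\ip{Hv}{\xi'}=Q(\xi',\omega')-Q(\xi,\omega)+Q(v,e)$ and $2\ip{Bv^y}e\le(1-\kappa/2)Q(v,e)$.
\end{proof}

\begin{prop}\label{p:mono}
Let $\{\beta_k\}$ be non-decreasing, $D^2=\|z_0-z^*\|^2+\beta_0^{-2}\|\lambda_0-\lambda^*\|^2$ and $E_k=Q(\Delta z_k,r_k)$. Then for $k\ge1$:

\textbf{(1)} $Q(z_k-z^*,(\lambda_k-\lambda^*)/\beta_{k-1})\le D^2$ and $\sum_{j\ge1}E_j\le2D^2/\kappa$.

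\textbf{(2)} $E_{k+1}+\frac\kappa2\|\Delta r_{k+1}\|^2\le E_k$, and hence $E_k\le2D^2/(\kappa k)$.
\end{prop}
\begin{proof}
Apply Proposition~\ref{p:step} with $b=0$. For (1), take $(\xi,\omega)=(z_k-z^*,(\lambda_k-\lambda^*)/\beta_k)$ and $(\xi',\omega')=(z_{k+1}-z^*,(\lambda_{k+1}-\lambda^*)/\beta_k)$, so that $\sigma=(\zeta_{k+1}+K^*\lambda^*)/\beta_k$. For (2), take $(\xi,\omega)=(\beta_{k-1}\Delta z_k/\beta_k,r_k)$ and $(\xi',\omega')=(\Delta z_{k+1},r_{k+1})$, so that $\sigma=\Delta\zeta_{k+1}/\beta_k$. In both cases $\ip\sigma{\xi'}\ge0$ by the monotonicity of $\partial F$, and the claims follow from $\beta_{k-1}\le\beta_k$.
\end{proof}

\subsection{An Upper Bound}
Dividing $z$, $\lambda$, $c$ and the tolerances by $D$, and $F$ by $D^2$, leaves the penalties unchanged. So we may assume $D\le1$. Proposition~\ref{p:mono} shows at once that the rule fires $O(\eps_1^{-2})$ times before the method stops. The true count is close to the square root of this bound.

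\begin{theorem}\label{t:upper}
Let $D\le1$, $\eps_1\le1/2$ and $\beta_0\ge\eps_2$. Let $J$ be the number of $k<N$ at which LADMAP increases the penalty. Then $J\le C\eps_1^{-1}\log(1/\eps_1)$. If $F$ is $L$-Lipschitz, then $J\le C\big(\eps_1^{-1}+\log(1+L/\beta_0)\big)$. Moreover,
\[
N\le C\Big(\frac1{\eps_1^2}+\frac{\min(\beta_{\max},\rho^J\beta_0)^2}{\eps_2^2}\Big).
\]
\end{theorem}

The proof is given in Appendix~\ref{a:upper}. It shows that repeated increases force $r_k$ to turn through a right angle, and that each turn consumes a definite part of $E_k$.

\subsection{A Matching Lower Bound}
Our hard problems are nonsingular diagonal linear systems. Take $f=g=0$ and $c=0$, and give each scalar unknown $w$ its own constraint $w\sin\theta=0$, with $0<\theta\le\pi/4$.\footnote{Translating the unknowns gives $\|c\|=1$ without changing the run, so it does not matter whether the tolerances are absolute or relative.} We call $w$, together with its multiplier $\ell$, a \emph{mode} of angle $\theta$. Whichever block contains it, (\ref{eq:LADM}) gives
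\begin{equation}\label{eq:mode}
\ell_{k+1}=\cos^2\theta\,(\ell_k+\beta_kw_k\sin\theta),\qquad \beta_k\Delta w_{k+1}=-\frac{\sin\theta}{\cos^2\theta}\,\ell_{k+1}.
\end{equation}
Different modes interact only through the penalty. A mode has \emph{amplitude} $a>0$ if $(w_0,\ell_0)=(a,0)$.

\begin{prop}\label{p:mode}
Put $u_k=\ell_k/(\beta_{k-1}\cos\theta)$, where $\beta_{-1}=\beta_0$, and $p_k=w_k+\mathrm iu_k$.

\textbf{(1)} $p_{k+1}=e^{\mathrm i\theta}\cos\theta\,(w_k+\mathrm iu_k\beta_{k-1}/\beta_k)$ and $|\Delta w_{k+1}|=|u_{k+1}|\tan\theta$.

\textbf{(2)} If $\{\beta_k\}$ is non-decreasing and the mode has amplitude $a$, then $|u_k|\le ka\theta$ and $|\Delta w_k|\le ka\theta^2$.

\textbf{(3)} If in addition $\theta\le1/10$ and $k\theta\le1$, then $\beta_{k-1}|\Delta w_k|\ge\frac13a\theta^2\sum_{l<k}\beta_l$.
\end{prop}
\begin{proof}
Part (1) is (\ref{eq:mode}) in the new variables. Under the hypotheses of (2) it gives $|w_k|\le|p_k|\le a$ and $|u_{k+1}|\le|u_k|+a\sin\theta\cos\theta$, which proves (2). For (3), part (2) gives $w_l\ge a/2$ for $l<k$. By (\ref{eq:mode}), $\beta_{k-1}|\Delta w_k|=\sin^2\theta\sum_{l<k}(\cos\theta)^{2(k-1-l)}\beta_lw_l$, and every power of the cosine here is at least $1-k\theta^2\ge0.9$.
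\end{proof}

By (1), a mode of angle $\pi/m$ makes exactly half a turn in $m$ iterations at a fixed penalty. So if it passes the dual test once, it passes it again within $m$ iterations, however large the penalty has become. The penalty then grows exponentially, until the slight motion of a much slower mode is enough to violate the dual test for a long time. This leads to the following theorem.

\begin{theorem}\label{t:lower}
Let $\eps_1$ be sufficiently small, depending only on $\rho$. Let $\beta_0\ge\eps_2$ and $\beta_{\max}\ge\eps_2/\eps_1^3$, and put
\[
\Gamma=\min\big(\beta_{\max},\ \rho^{1/(1000\eps_1)}\beta_0\big)/\eps_2.
\]
There is a diagonal linear system with $\lambda_0=\lambda^*$ and $D\le1$ on which LADMAP has $N\ge10^{-6}\Gamma^2$. There is also such a system of size $2\times2$ on which $N\ge\sqrt\Gamma$. On both, the penalty reaches $\eps_2\Gamma$ before the method stops.
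\end{theorem}

The proof is given in Appendix~\ref{a:lower}. Theorems~\ref{t:upper} and \ref{t:lower} have three consequences.
\begin{itemize}
\item If $\eps_2/\eps_1^3\le\beta_{\max}\le\rho^{1/(1000\eps_1)}\beta_0$, the worst case is $N=\Theta(\beta_{\max}^2/\eps_2^2)$.
\item If $\beta_{\max}=\infty$ and $L/\beta_0$ is at most polynomial in $1/\eps_1$, the worst case over $L$-Lipschitz objectives is $J=\Theta(1/\eps_1)$ and $N=(\beta_0/\eps_2)^2\exp(\Theta(1/\eps_1))$.
\item The much smaller cap $\beta_{\max}=\eps_2/\eps_1$ guarantees $N=O(\eps_1^{-2})$.
\end{itemize}
The adaptation is itself the cause of the slowdown. By Proposition~\ref{p:mono}, keeping $\beta_k=\beta_0$ on the same systems gives $N=O(\eps_1^{-2}+\beta_0^2/\eps_2^2)$.

\section{The Optimal Penalty Rule}
In this section, we keep (\ref{eq:LADM}) and (\ref{eq:stop}) but allow arbitrary positive penalties. We consider all problems with
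\begin{equation}\label{eq:class}
\|z_0-z^*\|\le1,\qquad\|\lambda_0-\lambda^*\|\le1,
\end{equation}
and tolerances $\eps_1,\eps_2\le1$. General bounds $R_1$ and $R_2$ reduce to this case by measuring $z$ and $\eps_1$ in units of $R_1$, $\lambda$ and $\eps_2$ in units of $R_2$, and $\beta$ in units of $R_2/R_1$.

\subsection{Limits of Fixed and Varying Penalties}
\begin{prop}\label{p:limits}
For every $n\ge2$ there are problems satisfying (\ref{eq:class}) with the following properties for all $1\le k\le n$.

\textbf{(1)} On the first, $\|r_k\|\,d_k\ge1/(3n)$ for every positive sequence $\{\beta_k\}$.

\textbf{(2)} On the second, $\min(\|r_k\|,d_k)\ge1/(10\sqrt n)$ for every fixed penalty.
\end{prop}
\begin{proof}
All modes are placed in the $x$-block.

(1) Take two modes with $\sin^2\theta=1/n$, started at $(w_0,\ell_0)=(1,0)$ and $(0,1)$. By (\ref{eq:mode}), the linear map $(w_k,\ell_k)\mapsto(w_{k+1},\ell_{k+1})$ has determinant $\cos^2\theta$ for every $\beta_k$. Hence $\|x_k\|\|\lambda_k\|\ge|\det(x_k,\lambda_k)|=\cos^{2k}\theta$, and
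\[
\|r_k\|\,d_k=\tan^2\theta\,\|x_k\|\|\lambda_k\|\ge n^{-1}(1-1/n)^{n-1}\ge1/(3n).
\]

(2) Let $\phi=1/(2\sqrt n)$. For each $\theta\in\{\phi,2\phi\}$ take two modes, started at $(1/\sqrt2,0)$ and $(0,1/\sqrt2)$. By Proposition~\ref{p:mode}(1), $w_k$ in the first and $\ell_k$ in the second both equal $\cos^k\theta\cos(k\theta)/\sqrt2$. Now $\cos^k\theta\ge1/2$, and $\cos^2t+\cos^22t\ge7/16$ for all $t$. So both residuals are at least $\sqrt{7/128}\,\sin\phi\ge1/(10\sqrt n)$.
\end{proof}

Thus every rule needs $\Omega(1/(\eps_1\eps_2))$ iterations, even if it is non-monotone or randomized, or knows the solution. Every fixed penalty needs $\Omega(\eps_1^{-2}+\eps_2^{-2})$ iterations, and by Proposition~\ref{p:mono} the choice $\beta=\eps_2/\eps_1$ attains this order.

\subsection{An Optimal Schedule}
\begin{theorem}\label{t:opt}
Assume (\ref{eq:class}). Let $\sqrt n\le s\le n$ and $t_k=1-k/(n+s)$. If $\beta_k=1/(t_kt_{k+1})$ for $0\le k<n$, then
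\[
\|r_n\|\le Cs/n^{3/2},\qquad d_n\le C\sqrt n/s.
\]
If $\beta_k=t_kt_{k+1}$ instead, the same bounds hold with $\|r_n\|$ and $d_n$ interchanged.
\end{theorem}

The proof is given in Appendix~\ref{a:opt}. It rests on an exact change of variables, which turns LADM with either schedule into a perturbation of LADM with penalty $1$.

To meet (\ref{eq:stop}), let $C\ge1$ be the constant of the theorem and choose
\[
n=\Big\lceil\frac{4C^2}{\eps_1\eps_2}\Big\rceil,\qquad s=n\sqrt{\frac{\min(\eps_1,\eps_2)}{\max(\eps_1,\eps_2)}}.
\]
Use the increasing schedule if $\eps_1\le\eps_2$ and the decreasing one otherwise. Then $\sqrt n\le s\le n$, $\|r_n\|\le\eps_1/2$ and $d_n\le\eps_2/2$. Together with Proposition~\ref{p:limits}(1), this shows that \emph{the optimal complexity over all penalty rules is $\Theta(1/(\eps_1\eps_2))$}.

\section{Applying the Analysis to LRR}
\subsection{Complexity of LADMAP on LRR}
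For a data matrix $\mathbf X$ with $n$ columns, LRR is the problem
\[
\min_{\mathbf Z,\mathbf E}\ \|\mathbf Z\|_*+\mu\|\mathbf E\|_{2,1},\quad s.t.\quad\mathbf{XZ}+\mathbf E=\mathbf X.
\]
The solver of \cite{LLS} is (\ref{eq:LADM})--(\ref{eq:rule}) with $x=\mathbf E$, $y=\sqrt{\eta_X}\,\mathbf Z$ and $\lambda_0=0$, where $\eta_X>\sigma_{\max}^2(\mathbf X)$. The two objectives have Lipschitz constants $L_f=\mu\sqrt n$ and $L_g=\sqrt{n/\eta_X}$. Here $A=I$, so $H=\mathrm{diag}(0,I)$ is only semidefinite, but the proofs of Propositions~\ref{p:step} and \ref{p:mono} are unaffected. This structure keeps the multipliers bounded and so excludes the behavior in Theorem~\ref{t:lower}.

\begin{theorem}\label{t:lrr}
Let $A=I$, $\|B\|^2\le1-\kappa$ and $\lambda_0=0$. Let $f$ and $g$ be Lipschitz with constants $L_f$ and $L_g$, and put $L=2L_f+L_g$. If $\beta_{\max}=\infty$, $\beta_0\le L/\eps_1$ and $\eps_2\le L$, then LADMAP uses no penalty above $2\rho L/\eps_1$ before it stops, and
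\[
N\le C\Big(\frac{LD}{\eps_1\eps_2}+\frac{L^2}{\eps_2^2}\log\frac{2L}{\beta_0\eps_1}\Big).
\]
\end{theorem}

The proof is given in Appendix~\ref{a:lrr}. We do not claim that this bound is sharp.

\subsection{Comparison with Other Methods}
Faster rates are available if the iteration itself is changed. Halpern anchoring makes both residuals $O(1/k)$~\cite{Sun,Chen}, and Proposition~\ref{p:limits} shows that no penalty rule can imitate this. Li and Lin~\cite{LL} obtain $O(1/k)$ objective and feasibility errors by combining a growing penalty with extrapolation, and they argue that a large penalty alone does not improve even the feasibility rate. Proposition~\ref{p:limits}(2) agrees with this for fixed penalties. For a growing penalty, however, Theorem~\ref{t:opt} with $s=\sqrt n$ gives $\|r_n\|=O(1/n)$ with a bounded dual residual.

It is a familiar heuristic that large penalties favor the primal residual and small ones the dual residual~\cite{Boyd}. Theorem~\ref{t:opt} and Proposition~\ref{p:limits} give the exact order of this exchange. Related ideas include acceleration by step sizes alone, known for gradient descent~\cite{AP} and for extragradient on biaffine problems~\cite{Wu}, and coefficients indexed by the number of remaining iterations~\cite{KF}. The running averages in Appendix~\ref{a:opt} are akin to those in Malitsky's primal form of the primal-dual hybrid gradient method~\cite{Mal}.

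\section{Conclusions}
We have measured penalty rules for LADM by the number of iterations needed to pass the two KKT tests. The rule of LADMAP is polynomial on LRR, for which it was designed, but without a cap it is exponential in general. The best fixed penalty needs $\Theta(\eps_1^{-2}+\eps_2^{-2})$ iterations, and the best varying penalty needs $\Theta(1/(\eps_1\eps_2))$. These are worst-case statements in exact arithmetic, and the exponential example uses a resonant angle. For non-Lipschitz objectives, our bounds on the number of increases still differ by a factor $\log(1/\eps_1)$. It also remains open whether the optimal complexity can be attained without knowing $R_1$ and $R_2$.

\appendix
\section{Proof of Theorem~\ref{t:upper}}\label{a:upper}
\begin{proof}
List the indices $j<N$ with $\beta_j>\beta_{j-1}$. At each of them the rule fires but the method does not stop, so
\begin{equation}\label{eq:fire}
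\|r_j\|\ge\eps_1,\qquad\beta_{j-1}\|\Delta z_j\|\le2\eps_2\le2\beta_0.
\end{equation}
The list is finite because $E_k\to0$. Its $l$-th entry has $\beta_{j-1}=\rho^{l-1}\beta_0$. We proceed in three steps.

\textbf{1.} We first show that the residual must turn. In the Lipschitz case put $q=1$. In the general case put $q=\lceil\log_\rho(2/\eps_1)\rceil$ and read $L$ as $0$ below. Let $i<j$ be entries that are $q$ places apart.

By Proposition~\ref{p:mono}(1), $\|z_j-z^*\|\le C$. So the monotonicity of $\partial F$, (\ref{eq:sub}) and (\ref{eq:fire}) give
\[
\ip{\lambda_j-\lambda^*}{r_j}\le-\beta_{j-1}\ip{M\Delta z_j}{z_j-z^*}\le C\beta_0.
\]
In the general case, Proposition~\ref{p:mono}(1) and the choice of $q$ give
\[
|\ip{\lambda_i-\lambda^*}{r_j}|\le\beta_{i-1}\|r_j\|\le\tfrac12\beta_{j-1}\|r_j\|^2.
\]
In the Lipschitz case, $\|K^*\lambda^*\|\le L$, and $\|K^*\lambda_i\|\le L+C\beta_0$ by (\ref{eq:sub}) and (\ref{eq:fire}). Hence
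\[
|\ip{\lambda_i-\lambda^*}{r_j}|=|\ip{K^*(\lambda_i-\lambda^*)}{z_j-z^*}|\le C(L+\beta_0).
\]
Discard the first $J_0\le C\log((1+L/\beta_0)/\eps_1)$ entries, so that $\beta_{j-1}\eps_1^2$ exceeds a sufficiently large multiple of $L+\beta_0$ at all remaining ones. In both cases we then have $E_j\le2\|r_j\|^2$ and
\[
\sum_{i<k\le j}\beta_{k-1}\ip{r_k}{r_j}=\ip{\lambda_j-\lambda_i}{r_j}<\beta_{j-1}\|r_j\|^2.
\]
The right side is the last term of the sum. So some $k$ with $i<k<j$ has $\ip{r_k}{r_j}<0$, and therefore $\|r_j-r_k\|^2\ge E_j/2$.

\textbf{2.} We next count the turns. Proposition~\ref{p:mono}(2) and the Cauchy-Schwarz inequality give $E_i-E_j\ge\kappa E_j/(4(j-i))$, whence
\[
\frac1{E_j}-\frac1{E_i}\ge\frac{\kappa}{5(j-i)E_j}.
\]
Keep every $q$-th remaining entry, and sum over the $P$ resulting pairs $(i,j)$ of neighbors. The left sides add up to at most $\eps_1^{-2}$. Since $\sum(j-i)E_j\le\sum_kE_k\le2/\kappa$, the right sides add up to at least $\kappa^2P^2/10$, again by Cauchy-Schwarz. Thus $P\le4/(\kappa\eps_1)$, and $J\le J_0+q(P+1)$ gives both bounds on $J$.

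\textbf{3.} For $k\le N$ we have $\beta_{k-1}\le\bar\beta:=\min(\beta_{\max},\rho^J\beta_0)$. By Proposition~\ref{p:mono}(2), $\|r_k\|^2\le C/k$ and $d_k^2\le C\bar\beta^2/k$. As (\ref{eq:stop}) fails for every $k<N$, the bound on $N$ follows.
\end{proof}

\section{Proof of Theorem~\ref{t:lower}}\label{a:lower}
\begin{proof}
Put
\[
m=\lfloor1/(2\eps_1)\rfloor,\qquad\theta=\pi/m,\qquad T=\lfloor\theta^{-2}\rfloor,\qquad S=\lfloor T/40\rfloor.
\]
All $o(1)$ terms refer to $\eps_1\to0$ with $\rho$ fixed, and are uniform in the other parameters. For small $\eps_1$ we have $\Gamma\ge\eps_1^{-3}$, so $T/\Gamma=o(1)$. Also $\lfloor S/m\rfloor\ge1/(1000\eps_1)$, since $80\pi^2<1000$.

The $x$-block is a single mode of angle $\theta$ and amplitude $1/2$. The $y$-block will consist of modes with zero initial multipliers, chosen so that $\|y_0\|\le1/2$ and
\begin{equation}\label{eq:hidden}
\|\Delta y_k\|\le1/\Gamma\qquad(1\le k\le S).
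\end{equation}
Thus, while $k\le S$ and $\beta_{k-1}<\eps_2\Gamma$, the rule fires exactly when $\beta_{k-1}|\Delta x_k|<\eps_2$. In the first two steps, $\ell_k$, $u_k$ and $p_k$ refer to the $x$-mode.

\textbf{1.} We first prove that $\beta_S\ge\eps_2\Gamma$. Suppose not. By (\ref{eq:mode}), the rule then fires at $k\le S$ exactly when $|\ell_k|<\eps_2\cos^2\theta/\sin\theta$. Let $j\le S-m$ be either $0$ or an index at which it fires. If it does not fire at $j+1,\dots,j+m-1$, then $\beta_j=\dots=\beta_{j+m-1}$. Proposition~\ref{p:mode}(1) now gives $\ell_{j+m}=-\ell_j\cos^m\theta$, so it fires at $j+m$. Hence it fires at least $\lfloor S/m\rfloor$ times up to $S$, which gives $\beta_S\ge\eps_2\Gamma$, a contradiction.

\textbf{2.} We next prove that $N>T$. Let $k_0=\lceil\log_\rho\theta^{-3/2}\rceil$, so that $k_0\le S$ and $\theta^{-3/2}\le\Gamma$ for small $\eps_1$. If $k\le k_0$ and $\beta_{k-1}<\eps_2\theta^{-3/2}$, then Proposition~\ref{p:mode}(2) gives $\beta_{k-1}|\Delta x_k|\le\eps_2k_0\theta^{1/2}<\eps_2$, and the rule fires. As $\beta_0\ge\eps_2$, we obtain $\beta_{k_0}\ge\eps_2\theta^{-3/2}$. Consequently,
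\[
|u_k|\le k_0\theta\quad(k\le k_0),\qquad|u_k|\le\frac{\eps_2}{\theta\beta_{k-1}}\le\theta^{1/2}\quad(k>k_0,\ d_k\le\eps_2).
\]
If the penalty increases at $k$, then $|p_{k+1}|\ge(|p_k|-|u_k|)\cos\theta$. Otherwise $|p_{k+1}|=|p_k|\cos\theta$. The values of $\beta_{k-1}$ at the increases form a geometric progression, so the corresponding $|u_k|$ sum to at most $k_0^2\theta+\theta^{1/2}\rho/(\rho-1)=o(1)$. Therefore, whenever $k\le T$ and $d_k\le\eps_2$,
\[
|x_k|\ge|p_k|-|u_k|\ge\tfrac12\cos^T\theta-o(1)\ge\tfrac14-o(1),
\]
and $\|r_k\|\ge\theta/5>\eps_1$. So (\ref{eq:stop}) fails for all $k\le T$.

\textbf{3.} By Step 1 and Proposition~\ref{p:mode}(3), a $y$-mode of angle $\psi$ and amplitude $a$ forces
\begin{equation}\label{eq:visible}
d_k\ge\tfrac13a\psi^2(k-S)\,\eps_2\Gamma\ge\tfrac14a\psi^2k\,\eps_2\Gamma\qquad(T\le k\le1/\psi).
\end{equation}
For the $2\times2$ system, take one such mode with $a=1/2$ and $\psi^2=2/(S\Gamma)$. Then (\ref{eq:hidden}) holds by Proposition~\ref{p:mode}(2), and (\ref{eq:visible}) gives $d_k\ge10\eps_2$. Hence $N>1/\psi\ge\sqrt\Gamma$.

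\textbf{4.} For the larger system, let $q=\lfloor\Gamma/200\rfloor$ and form the $y$-block from two families of modes. The first has angles $\psi_j=2^j/(4q)$ and amplitudes $2^{-j}/4$, for all $j\ge0$ with $\psi_j\le1/T$. The second has angles $\phi_l=1/q+l/q^2$, $0\le l<q$, and the common amplitude $a=1/(4\sqrt q)$. Then $\|y_0\|^2\le1/12+1/16<1/4$. For $k\le S$, Proposition~\ref{p:mode}(2) gives
\[
\|\Delta y_k\|\le S\Big(\frac1{13qT}+\frac1{q^2}\Big)\le\frac{S}{10qT}\le\frac1{400q}\le\frac1\Gamma,
\]
which is (\ref{eq:hidden}).

We claim that $d_k>\eps_2$ for $T\le k\le q^2/4$. If $k\le4q$, the first family contains a mode with $1/2<k\psi_j\le1$, and (\ref{eq:visible}) gives $d_k\ge\eps_2\Gamma/(128q)>\eps_2$.

For $k>4q$ we use induction on $k$, so we may assume $\beta_{T-1}=\dots=\beta_{k-1}$. Consider the mode of angle $\phi_l$. Since $T\phi_l=o(1)$, we have $(e^{\mathrm i\phi_l}\cos\phi_l)^T=1+o(1)$, and Proposition~\ref{p:mode}(2) gives $p_T=a(1+o(1))$. By Proposition~\ref{p:mode}(1),
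\[
u_k=a\big(\cos^k\phi_l\,\sin k\phi_l+o(1)\big),\qquad\text{where }\cos^k\phi_l\ge1-k\phi_l^2/2\ge1/2.
\]
Summing a geometric series gives $|\sum_l\cos2k\phi_l|\le1/\sin(k/q^2)\le q/2$, so $\sum_l\sin^2k\phi_l\ge q/4$. It follows that $\|\Delta y_k\|\ge(1/16-o(1))/q\ge1/(20q)$ and $d_k\ge10\eps_2$. This proves the claim, and $N>q^2/4\ge10^{-6}\Gamma^2$.
\end{proof}

\section{Proof of Theorem~\ref{t:opt}}\label{a:opt}
\begin{proof}
Translate the iterates by $(z^*,\lambda^*)$ and replace $F(z)$ by $F(z+z^*)-F(z^*)+\ip{\lambda^*}{Kz}$. Then (\ref{eq:sub}) is preserved, $c=0$ and $\|z_0\|,\|\lambda_0\|\le1$. Both $F$ and its convex conjugate $F^*$ are now nonnegative and vanish at $0$. Put $h=1/(n+s)$ and $s_k=t_k/h=n+s-k$. The argument has four steps.

\textbf{1.} We first change variables. For a sequence $p$, let $tp$ be the sequence $\{t_kp_k\}$, and define $\hat p$ by
\[
\hat p_0=p_0,\qquad\Delta\hat p_k=\Delta p_k/t_{k-1}.
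\]
Since $t_0=1$, we have $\hat p_1=p_1$. So this linear transform is also defined for sequences that start at $k=1$. Every sequence $v$ satisfies
\begin{equation}\label{eq:id}
t_{k-1}t_k\Delta v_k=t_k\Delta(tv)_k+h(tv)_k=t_{k-1}\Delta(tv)_k+h(tv)_{k-1}.
\end{equation}
Subtract the first expression at $k$ from the second at $k+1$, and use the second at $k=1$. This shows that the transform of $\{t_{k-1}t_k\Delta v_k\}$ is $\{\Delta(tv)_k+hv_0\}$. Now set
\[
(\xi,\omega,\sigma,a,b)=\begin{cases}(\hat z,\ t\lambda,\ t\zeta,\ 0,\ h\lambda_0)&\text{for the increasing schedule},\\(tz,\ \hat\lambda,\ \hat\zeta,\ hMz_0,\ 0)&\text{for the decreasing schedule}.\end{cases}
\]
In the first case, multiply (\ref{eq:sub}) by $t_k$ and transform the equation $Kz_k=t_{k-1}t_k\Delta\lambda_k$. In the second, transform (\ref{eq:sub}) and divide $\Delta\lambda_k=t_{k-1}t_kKz_k$ by $t_{k-1}$. Either way, for $1\le k\le n$,
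\begin{equation}\label{eq:unit}
\sigma_k+a=-K^*\omega_k-M\Delta\xi_k,\qquad\Delta\omega_k=K\xi_k-b,
\end{equation}
where $(\xi_0,\omega_0)=(z_0,\lambda_0)$ and $\|a\|,\|b\|\le Ch$.

Let $(\varphi,p,q)$ be $(F,z,\zeta)$ in the first case and $(F^*,\zeta,z)$ in the second. Then $q_k\in\partial\varphi(p_k)$, and the sequences $\sigma,\xi$ are $tq,\hat p$ in some order. Write $\varphi_k=\varphi(p_k)\ge0$ and $G_k=Q(\Delta\xi_k,\Delta\omega_k)$ for $k\ge1$.

\textbf{2.} We next bound the new variables. Let $\bar p_0=0$ and $\bar p_k=p_k-t_k\hat p_k$. Then
\[
\Delta\bar p_k=h\hat p_k=(p_k-\bar p_{k-1})/s_{k-1}=(p_k-\bar p_k)/s_k,
\]
so $\bar p_k$ is a convex combination of $\bar p_{k-1}$ and $p_k$. Define $\bar\varphi_k$ from the numbers $\varphi_k$ by the same recursion, with $\bar\varphi_0=0$. By convexity $0\le\varphi(\bar p_k)\le\bar\varphi_k$, and hence
\begin{equation}\label{eq:gap}
\ip{\sigma_k}{\xi_k}=\ip{q_k}{p_k-\bar p_k}\ge\varphi_k-\bar\varphi_k=s_k\Delta\bar\varphi_k\ge s_k\bar\varphi_k-s_{k-1}\bar\varphi_{k-1}.
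\end{equation}
Put $V_k=Q(\xi_k,\omega_k)+2s_k\bar\varphi_k+\frac\kappa2\sum_{j=1}^kG_j$. Proposition~\ref{p:step}, applied to (\ref{eq:unit}), gives
\[
V_k\le V_{k-1}-2\ip a{\xi_k}-2\ip{\omega_k-B\Delta\xi_k^y}b\le V_{k-1}+Ch\sqrt{V_k}.
\]
Thus $\sqrt{V_k}\le\sqrt{V_{k-1}}+Ch$. As $V_0\le2$ and $nh\le1$, we obtain
\begin{equation}\label{eq:bounded}
\|\xi_n\|+\|\omega_n\|\le C,\qquad\bar\varphi_n\le C/s,\qquad\textstyle\sum_{k=1}^nG_k\le C.
\end{equation}

\textbf{3.} We now show that $G_n\le C/n$. Taking differences in (\ref{eq:unit}) removes $a$ and $b$. So Proposition~\ref{p:step} gives $G_{k+1}\le G_k-2\ip{\Delta\sigma_{k+1}}{\Delta\xi_{k+1}}$ for $1\le k<n$. Since $\ip{q_k}{\Delta p_{k+1}}\le\Delta\varphi_{k+1}\le\ip{q_{k+1}}{\Delta p_{k+1}}$,
\[
\ip{\Delta\sigma_{k+1}}{\Delta\xi_{k+1}}=\ip{t_{k+1}q_{k+1}-t_kq_k}{\Delta p_{k+1}}/t_k\ge-\Delta\varphi_{k+1}/s_k.
\]
As $\varphi_{k+1}\ge0$ and $s_{k+1}<s_k$, the sequence $G_k-2\varphi_k/s_k$ is non-increasing. Its last term is at most its average, so (\ref{eq:bounded}) gives $G_n\le C/n+2\varphi_n/s$. Moreover, by (\ref{eq:unit})--(\ref{eq:bounded}),
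\[
\varphi_n\le\bar\varphi_n+\ip{\sigma_n}{\xi_n}=\bar\varphi_n-\ip{\omega_n}{\Delta\omega_n+b}-\ip{M\Delta\xi_n+a}{\xi_n}\le C\big(1/s+\sqrt{G_n}\big).
\]
Therefore $G_n\le C(1/n+1/s^2+\sqrt{G_n}/s)$. Since $s^2\ge n$, this implies $G_n\le C/n$.

\textbf{4.} Finally, we return to the original variables by (\ref{eq:id}). For the increasing schedule,
\[
r_n=t_n\Delta\omega_n+h\omega_n,\qquad\beta_{n-1}\Delta z_n=\Delta\xi_n/t_n.
\]
For the decreasing schedule,
\[
\beta_{n-1}\Delta z_n=t_n\Delta\xi_n+h\xi_n,\qquad r_n=\Delta\omega_n/t_n.
\]
The theorem follows from (\ref{eq:bounded}) and Step 3, because $s/(2n)\le t_n\le s/n$ and $h\le s/n^{3/2}$.
\end{proof}

\section{Proof of Theorem~\ref{t:lrr}}\label{a:lrr}
\begin{proof}
\textbf{1.} We first bound the penalty. With $\nu_k=\lambda_k-\beta_{k-1}B\Delta y_k$, (\ref{eq:sub}) reads $\zeta_k=-K^*\nu_k-\beta_{k-1}(0,\Delta y_k)$. Its two blocks give $\|\nu_k\|\le L_f$ and $\beta_{k-1}\|\Delta y_k\|\le L_f+L_g$. Hence $\|\lambda_k\|\le L$ for all $k$, and $\|r_k\|\le2L/\beta_{k-1}$. If the rule fires at $k<N$, then $\|r_k\|\ge\eps_1$, so $\beta_k\le2\rho L/\eps_1$.

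\textbf{2.} We next bound the time spent at one penalty. Suppose that $j\ge1$ and $\beta_j=\dots=\beta_{j+l-1}=\beta$. All sums below are over $j<k\le j+l$. By Proposition~\ref{p:mono}(2), $\sum\|\Delta r_k\|\le C\sqrt{lE_j}$. Summation by parts gives
\[
\beta\sum\|r_k\|^2=\ip{\lambda_{j+l}}{r_{j+l}}-\ip{\lambda_j}{r_j}-\sum\ip{\lambda_{k-1}}{\Delta r_k}\le CL\sqrt{lE_j}.
\]
By convexity and $\|y_{j+l}-y_j\|\le2D$,
\begin{align*}
-\sum\ip{\nu_k}{\Delta r_k}-\beta\sum\|\Delta y_k\|^2&=\sum\ip{\zeta_k}{\Delta z_k}\ge F(z_{j+l})-F(z_j)\\
&\ge\ip{\zeta_j}{z_{j+l}-z_j}\ge-2(L+\beta D)\sqrt{E_j}.
\end{align*}
Together these estimates yield
\[
lE_{j+l}\le\sum E_k\le C\big(D+L\sqrt l/\beta\big)\sqrt{E_j}.
\]
So $\sqrt{E_j}\le\delta$ implies $\sqrt{E_{j+l}}\le\delta/2$ once $l\ge C(D/\delta+L^2/(\beta\delta)^2)$. Start from $\delta=D\sqrt{2/\kappa}$ and halve repeatedly. The required lengths form geometric series, so $\sqrt{E_k}<\eps_2/(3\beta)$ after at most $C(\beta D/\eps_2+L^2/\eps_2^2)$ iterations at penalty $\beta$. Since $\Delta x_{k+1}=\Delta r_{k+1}-B\Delta y_{k+1}$, one more iteration at this penalty has $d_{k+1}\le3\beta\sqrt{E_k}<\eps_2$, and the rule fires.

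Summing this bound over the values $\beta=\rho^i\beta_0\le2\rho L/\eps_1$ proves the theorem.
\end{proof}

\end{document}
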